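# Self-Consistent Principal Curves: estimation at the parametric rate, without smoothing and without a noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of closed principal curves, in the original sense of Hastie and Stuetzle, from $n$ independent draws of a density on $\mathbb R^D$. The density is continuous with polynomially decaying tails. It need not concentrate near a curve, and its support may contain the medial axis. Our estimator minimizes a kernel norm of the residuals over curves of bounded curvature and has no bandwidth. It consistently recovers all principal curves in the class and comes with finite-sample confidence sets. At a nondegenerate principal curve, its Hausdorff error is of order $n^{-1/2}$ and its rescaled displacement has a Gaussian limit. This rate cannot be improved. Nondegeneracy is generic: after an arbitrarily small random perturbation of a positive density, it holds almost surely for every closed principal curve. The proofs combine a monotonicity inequality for nearest-point projections with a second variation formula that includes the medial axis.

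## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with density $p$ on $\mathbb R^D$. Hastie and Stuetzle (1989) call a curve *principal* if each of its points is the mean of the mass that projects onto it. Their algorithm alternates projection with local averaging. If the projection indices were known, averaging over arcs of length $b$ would have bias of order $b^2$ and variance of order $1/(nb)$, which suggests

$$
b\asymp n^{-1/5},\qquad \text{error}\asymp n^{-2/5}. \tag{1.1}
$$

The indices, however, depend on the unknown curve, and this has obstructed even a proof of consistency. Principal curves are saddle points of the mean squared distance, and a density can have many of them (Duchamp and Stuetzle, 1996a,b). The usual analysis of empirical risk minimization therefore does not apply. Since Kégl et al. (2000), statistical guarantees have mostly been obtained by changing the definition. We know of no published consistency theorem for the original notion under a general density.

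We solve this estimation problem for closed curves. The dependence of the indices on the curve turns out to carry information, and the rate is faster than (1.1).

### 1.1 Self-consistent curves

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $d$. For $K\ge1$, let $\mathcal C_K^+$ consist of the $C^1$ maps $\gamma:\mathbb T\to\mathbb R^D$ with

$$
\|\gamma\|_\infty,\ \|\gamma'\|_\infty,\ \operatorname{Lip}(\gamma')\le K,
\qquad |\gamma(s)-\gamma(t)|\ge d(s,t)/K .
$$

Let $\mathcal C_K\subset\mathcal C_K^+$ consist of those with constant speed. Both classes are compact in $C^1$. A *curve* is an element of some $\mathcal C_K^+$. Every closed embedded $C^{1,1}$ curve has a parametrization in some $\mathcal C_K$.

For $x\in\mathbb R^D$, let $\lambda_\gamma(x)$ minimize $t\mapsto|x-\gamma(t)|$, and put $z_\gamma(x)=x-\gamma(\lambda_\gamma(x))$. The *medial axis* is the Lebesgue-null set where the minimizer is not unique.

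**Definition 1.1.** A curve $\gamma$ is *principal* for $p$ if $\mathbb E[z_\gamma(X)\mid\lambda_\gamma(X)]=0$. We write $\mathcal P_K(p)$ for the set of principal curves in $\mathcal C_K$.

**Problem statement.** *Given $K$ and the sample, estimate $\mathcal P_K(p)$, and determine how accurately each of its elements can be located.*

Two features separate this problem from manifold denoising.

*No curve generates the data.* The standard Gaussian law in the plane, for example, has a principal circle.

*The projection may be discontinuous on the support.* An arbitrarily small change of the curve can send observations near the medial axis to a distant arc.

### 1.2 Main result

**Theorem (informal).** *For every continuous density with $p(x)\lesssim(1+|x|)^{-D-3}$, the set $\mathcal P_K(p)$ can be estimated consistently. For almost every positive such density, in the sense of Theorem 3.5, it contains finitely many curves up to parametrization, and each is estimated with Hausdorff error $O_P(n^{-1/2})$. The rescaled error has a Gaussian limit when the bounds defining the class hold strictly.*

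### 1.3 Contributions

(i) *An estimator.* It has the single parameter $K$ and needs neither a density estimate nor an initial curve.

(ii) *Guarantees.* We prove simultaneous coverage, consistency, the parametric rate, a functional central limit theorem and a lower bound.

(iii) *The second variation.* We compute it for an arbitrary $C^{1,1}$ curve, with no condition on the medial axis or on focal points.

(iv) *Generic finiteness.* Hastie and Stuetzle asked how many principal curves a distribution has. For almost every positive density there are finitely many in each $\mathcal C_K$, and hence at most countably many closed ones.

### 1.4 Context and related work

**Self-consistency.** Duchamp and Stuetzle (1996a,b) derived a differential equation for planar principal curves, and their second variation on regions that avoid the medial axis. These are the closest antecedents of our analysis. Beinert et al. (2021) extended the equation to $\mathbb R^D$. Gerber and Whitaker (2013) proposed an orthogonality criterion that removes the saddle structure. Lim et al. (2025) review the continuing difficulty of estimation.

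**Modified definitions.** Kégl et al. (2000) and Biau and Fischer (2012) bound the excess squared distance of length-constrained curves. When the constraint is active, these curves are not self-consistent (Delattre and Fischer, 2020). Penalized curves (Kirov and Slepčev, 2017) and density ridges (Ozertem and Erdogmus, 2011) are also different targets.

**Data in a tube.** A manifold observed with centered normal noise smaller than its reach is self-consistent. Genovese et al. (2012) study a known uniform noise law. For unknown laws, the upper bound of Aamari and Levrard (2019) does not vanish at a fixed noise level, and Puchkin and Spokoiny (2022) require the noise to shrink with $n$. The latter paper localizes along normal fibers, as do Wu and Maggioni (2026) in regression. Both quantify how a tilted fiber displaces base points, in order to control it as an error. In Proposition 3.2 that displacement is the signal.

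**Connections to the proofs.** Our criterion is an integrated conditional moment statistic (Bierens, 1982; Domínguez and Lobato, 2004), with a conditioning variable that depends on the unknown. We use its level sets as in Chernozhukov et al. (2007), and approximate zeros as in Pakes and Pollard (1989). The medial axis term is the analogue of the integrals over Voronoi faces in Pollard's (1982) theorem for $k$-means. Chazal et al. (2010) used convexity to control projections on average. Our passage to the limit uses the device of Minty (1962), and Theorem 3.5 parallels the bumpy metric theorems (White, 1991).

### 1.5 Organization and notation

Section 2 explains the mechanism and the estimator. Section 3 states the results, Section 4 gives examples and Section 5 lists remaining questions. Appendix A contains the proofs.

Let $H=H^1(\mathbb T;\mathbb R^D)$, with $\|v\|^2=\int(|v|^2+|v'|^2)$ and dual norm $\|\cdot\|_*$. Its unit ball is bounded in $C^{1/2}$, so $H$ embeds compactly in the continuous functions. A field is *tangential* if it is everywhere parallel to $\gamma'$, and $v^\perp$ denotes the component normal to $\gamma'$.

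We write $d_H$ for the Hausdorff distance between images of curves. Sets of curves are compared in the Hausdorff distance induced by $d_H$, with the empty set at infinite distance from every nonempty set. The measure $dS$ is $(D-1)$-dimensional Hausdorff measure, and $D\ge2$. Probabilities and expectations are outer ones where necessary.

## 2 The core idea: tilted fibers and a monotone residual

### 2.1 Residuals over complete fibers

The *fiber* over $s$ is

$$
V_s=\{x:\ \gamma(s)\text{ is a nearest point of the curve to }x\}.
$$

It is a closed convex subset of the normal hyperplane at $\gamma(s)$. We weight each complete fiber by a test field $\varphi\in H$:

$$
\langle R_p(\gamma),\varphi\rangle=\int z_\gamma\cdot\varphi(\lambda_\gamma)\,p\,dx,
\qquad
\langle R_n(\gamma),\varphi\rangle=\frac1n\sum_{i}z_\gamma(X_i)\cdot\varphi(\lambda_\gamma(X_i)).
$$

A curve is principal exactly when $R_p(\gamma)=0$. The reproducing kernel of $H$ gives

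$$
\|R_n(\gamma)\|_*^2=\frac1{n^2}\sum_{i,j}\frac{\cosh(d(\lambda_i,\lambda_j)-1/2)}{2\sinh(1/2)}\,z_i\cdot z_j, \tag{2.1}
$$

where $\lambda_i=\lambda_\gamma(X_i)$ and $z_i=z_\gamma(X_i)$. Ties may be broken by any Borel rule, and all our bounds are uniform in that rule.

### 2.2 A tilt is visible at first order

This subsection is heuristic. Suppose planar data are spread uniformly along the horizontal axis, with centered heights of variance $\sigma^2$. Let the candidate curve be the graph of a small function $v$. Its fiber over $t$ reaches height $z$ at horizontal position about $t-zv'(t)$. The total residual between the fibers over $a$ and $b$ is therefore approximately

$$
-\int_a^b v-\sigma^2\{v'(b)-v'(a)\}.
$$

A sum over a long arc has sampling error of order $n^{-1/2}$, yet it measures the slope of $v$ at the two ends. Estimation thus amounts to inverting $-\sigma^2v''-v$. Unless this operator has a kernel, its inverse smooths the noise, and no bandwidth is needed.

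### 2.3 Distant observations have the right sign

Beyond the reach of the curve this expansion fails. Put $f_\gamma(x,t)=-|x-\gamma(t)|^2/2$. For two curves, with $f_j=f_{\gamma_j}(x,\cdot)$ and $\lambda_j=\lambda_{\gamma_j}(x)$, optimality gives

$$
\Delta(x):=\{f_1(\lambda_1)-f_1(\lambda_2)\}+\{f_2(\lambda_2)-f_2(\lambda_1)\}\ge0 .
$$

With $v=\gamma_2-\gamma_1$, we have $f_2-f_1=(x-\gamma_1)\cdot v-|v|^2/2=(x-\gamma_2)\cdot v+|v|^2/2$. Hence

$$
\langle R_p(\gamma_2)-R_p(\gamma_1),v\rangle
=\mathbb E\Delta(X)-\tfrac12\mathbb E\{|v(\lambda_1)|^2+|v(\lambda_2)|^2\}. \tag{2.2}
$$

Observations near the curve make $\mathbb E\Delta$ dominate the squared tilt. All other observations contribute nonnegatively, however their projections jump.

### 2.4 Algorithm

For $a>0$, let $\widehat{\mathcal C}_n(a)=\{\gamma\in\mathcal C_K:\|R_n(\gamma)\|_*\le an^{-1/2}\}$.

> **Algorithm 1.** *Input:* the sample and $K$.
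>
> *Phase 1: screening.* Set $\mathcal S=\widehat{\mathcal C}_n(\log n)$.
>
> *Phase 2: selection.* While $\mathcal S\neq\emptyset$, choose $\gamma\in\mathcal S$ with $\|R_n(\gamma)\|_*\le\inf_{\mathcal S}\|R_n\|_*+1/n$. Record $\gamma$, and delete from $\mathcal S$ all curves within Hausdorff distance $n^{-1/4}$ of it.
>
> *Output:* the set $\widehat{\mathcal P}_n$ of recorded curves.

The loop ends because $\mathcal C_K$ is compact. Evaluating (2.1) takes $n$ projections and $O(n^2D)$ further operations. We make no claim about the cost of the global search.

## 3 Assumptions and main results

### 3.1 Assumptions

Fix a curve $\gamma$ and put $g_v(x,t)=(x-\gamma(t))\cdot v(t)$. Let $\mathcal M$ be the set of points with exactly two nearest parameters $t_\pm$. On $\mathcal M$, write $[h]=h(t_+)-h(t_-)$. Define

$$
\begin{aligned}
L(v,\varphi)={}&\int_{\mathbb T}\frac1{|\gamma'(s)|}\int_{V_s}\partial_sg_v\,\partial_sg_\varphi\;p\,dS\,ds
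+\int_{\mathcal M}\frac{[g_v][g_\varphi]}{|[\gamma]|}\,p\,dS\\
&-\int v(\lambda_\gamma)\cdot\varphi(\lambda_\gamma)\,p\,dx .
\end{aligned} \tag{3.1}
$$

This is minus the second variation of $\frac12\mathbb E|z_\gamma(X)|^2$. Its terms describe the tilt of the fibers, the motion of the medial axis and the motion of the curve itself. It is linear in $p$ and invariant under reparametrization.

The first assumption concerns the density. The other two concern a principal curve $\gamma_0$.

**(A1) Tails.** The density is continuous and $p(x)\le C_p(1+|x|)^{-D-3}$.

**(A2) Mass along the curve.** The density is positive on the image of $\gamma_0$.

**(A3) Nondegeneracy.** At $\gamma_0$, every $v\in H$ with $L(v,\cdot)=0$ is tangential.

### 3.2 Results

Assumption (A1) is in force throughout. Put $G_n(\gamma)=\sqrt n\{R_n(\gamma)-R_p(\gamma)\}$.

**Proposition 3.1 (Fluctuations).** *There is $C=C(D,K,C_p)$ with $\mathbb E\sup_{\gamma\in\mathcal C_K^+}\|G_n(\gamma)\|_*\le C$. For $\gamma_0\in\mathcal C_K^+$ and $\eta_n\to0$,*

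$$
\sup\{\|G_n(\gamma)-G_n(\gamma_0)\|_*:\gamma\in\mathcal C_K^+,\ \|\gamma-\gamma_0\|_\infty\le\eta_n\}=o_P(1).
$$

**Proposition 3.2 (Monotonicity).** *Let $\gamma_1,\gamma_2\in\mathcal C_K^+$ and $v=\gamma_2-\gamma_1$. Suppose that $p\ge p_->0$ within distance $r_0$ of $\gamma_1$, where $0<r_0\le K^{-3}/2$. Then, for some $c=c(D,K,r_0,p_-)>0$,*

$$
\langle R_p(\gamma_2)-R_p(\gamma_1),v\rangle\ge c\int|(v')^\perp|^2-\|v\|_\infty^2,
$$

*where the normal component is taken along $\gamma_1$.*

**Proposition 3.3 (Derivative).** *At every curve $\gamma$, the form $L$ is bounded and symmetric on $H$. For smooth $v$,*

$$
\varepsilon^{-1}\{R_p(\gamma+\varepsilon v)-R_p(\gamma)\}\to L(v,\cdot)\quad\text{in the norm of }H^*,\quad\text{as }\varepsilon\downarrow0 .
$$

*If $\gamma$ is principal, then $L(v,\varphi)=0$ for all $v\in H$ and all tangential $\varphi\in H$.*

**Theorem 3.4 (Estimation of principal curves).**

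*(a) For all $n$ and $a>0$, the inclusion $\mathcal P_K(p)\subset\widehat{\mathcal C}_n(a)$ has probability at least $1-C/a$, with $C$ as in Proposition 3.1. Moreover, $\widehat{\mathcal P}_n\to\mathcal P_K(p)$ in probability.*

*(b) Let $\gamma_0\in\mathcal P_K(p)$ satisfy (A2) and (A3). There is $r>0$ such that, with probability tending to one, exactly one $\widehat\gamma_n\in\widehat{\mathcal P}_n$ lies within Hausdorff distance $r$ of $\gamma_0$. After reparametrization, $\|\widehat\gamma_n-\gamma_0\|=O_P(n^{-1/2})$. In particular,*

$$
d_H(\widehat\gamma_n,\gamma_0)=O_P(n^{-1/2}).
$$

*(c) Suppose also that $\gamma_0\in\mathcal C_{K_0}$ for some $K_0<K$. Let $\widehat\pi_n$ be the nearest-point projection onto $\widehat\gamma_n$. Then*

$$
\sqrt n\,(\widehat\pi_n\circ\gamma_0-\gamma_0)\ \rightsquigarrow\ W\quad\text{in }C(\mathbb T;\mathbb R^D).
$$

*Here $W$ is the unique normal field with $L(W,\cdot)=-G$, and $G$ is the centered Gaussian element of $H^*$ with $\operatorname{Var}\langle G,\varphi\rangle=\mathbb E\{z_{\gamma_0}(X)\cdot\varphi(\lambda_{\gamma_0}(X))\}^2$.*

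For the next result, fix a sequence $(\psi_i)_{i\ge1}$ dense in the unit ball of $C_c(\mathbb R^D)$ under the uniform norm. Fix $0<\alpha\le1/2$, let the $\theta_i$ be independent and uniform on $[-\alpha,\alpha]$, and set

$$
p_\theta\ \propto\ p\Bigl(1+\sum_{i\ge1}2^{-i}\theta_i\psi_i\Bigr).
$$

**Theorem 3.5 (Nondegeneracy is generic).** *Let $p$ be positive. Almost surely, every principal curve of $p_\theta$ satisfies (A3). Consequently, for every $K$, the set $\mathcal P_K(p_\theta)$ is finite up to parametrization, and $\widehat{\mathcal P}_n$ estimates it with error $O_P(n^{-1/2})$.*

**Theorem 3.6 (Lower bound).** *Let $\gamma_0\in\mathcal P_K(p)$ satisfy (A2). There is a bounded continuous $h$ with $\mathbb Eh(X)=0$ such that, for $p_n=p(1+n^{-1/2}h)$,*

$$
\liminf_{n\to\infty}\ \sqrt n\inf_{\gamma\in\mathcal P_K(p_n)}d_H(\gamma,\gamma_0)>0. \tag{3.2}
$$

*No estimator of $\mathcal P_K$ has error $o_P(n^{-1/2})$ under both $p$ and $p_n$. If (A3) fails, $h$ can be chosen to make (3.2) infinite, and then no estimator has error $O_P(n^{-1/2})$ under both.*

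**Scope of the results.** The coverage bound is uniform over (A1). The rate is for a fixed density, and its constant depends on that density, in particular through $L^{-1}$. We do not assert that a closed principal curve exists, either for $p$ or for its perturbations. If $\mathcal P_K(p)$ is empty, the output is empty with probability tending to one.

### 3.3 How the results fit together

Proposition 3.1 shows that curves with a small empirical residual have a small population residual. Proposition 3.3 linearizes that residual, but only along fixed smooth directions. Proposition 3.2 compares an arbitrary competitor with such a smooth perturbation. Together they yield a substitute for the inverse function theorem (Lemma A.3), from which all three theorems follow.

## 4 Examples

### 4.1 Radial densities in the plane

Let $p$ be positive and radial, and put $\rho=|X|$. The circle of radius $\mathbb E\rho$ is principal. This covers a uniform circle with Gaussian noise of any variance, the test case of Hastie and Stuetzle.

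The fibers are rays, and $\mathcal M$ is empty. For a radial field $v$ with amplitude $a(t)$, we have $\partial_tg_v=a'(t)(|x|-\mathbb E\rho)$ on $V_t$. Thus

$$
L(v,v)=\frac{\beta}{4\pi^2}\int a'^2-\int a^2,\qquad \beta=\mathbb E\rho\;\mathbb E\rho^{-1}-1 .
$$

So (A3) holds exactly when $\beta m^2\ne1$ for all integers $m$. In that case the amplitude of $W$ is

$$
\sqrt{\operatorname{Var}\rho}\ \Bigl\{\xi_0+\sqrt2\sum_{m\ge1}\frac{\xi_m\cos2\pi mt+\xi_m'\sin2\pi mt}{1-\beta m^2}\Bigr\},
$$

with independent standard normal $\xi_m,\xi'_m$. The standard Gaussian has $\beta=\pi/2-1$, so its principal circle is nondegenerate.

### 4.2 Every smooth closed curve occurs

Let $\gamma$ be a smooth curve with constant speed $\ell$ and curvature vector $\kappa$. We construct an everywhere positive density for which it is principal and nondegenerate.

In fiber coordinates $x=\gamma(s)+z$, we have $dx=\ell(1-\kappa\cdot z)\,dS\,ds$. Take any positive $q$ satisfying (A1), and put $m(s)=\int_{V_s}z(1-\kappa\cdot z)q\,dS$.

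This function is continuous. At a relative interior point $x$ of $V_s$, convex combination with $\gamma(s)$ gives $f_\gamma(x,s)-f_\gamma(x,t)\ge c\,d(s,t)^2$, and such a bound persists under small changes of $(s,z)$. Lying outside the fiber is also an open condition. Dominated convergence therefore applies.

Let $\zeta$ have a smooth radial density on the unit ball of the normal space, positive at the origin, and let $b_\delta$ be the density of $\delta\zeta$. For small $\delta$, define $q_\delta=b_\delta(z)/(1-\kappa\cdot z)$ near the curve and zero elsewhere. The curve is principal for $q_\delta$, and on normal fields

$$
L_{q_\delta}(v,v)=\ell^{-1}Q_\delta(v)-\ell\int|v|^2,\qquad
Q_\delta(v)=\delta^2\int\mathbb E\frac{(\zeta\cdot v')^2}{1-\delta^2(\kappa\cdot\zeta)^2}\,ds .
$$

Since $Q_\delta/\delta^2$ is nondecreasing in $\delta$, each positive eigenvalue of $Q_\delta$ is strictly increasing. Hence $L_{q_\delta}$ is invertible on normal fields for all but countably many $\delta$. Fix such a $\delta$ and let

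$$
p\ \propto\ q+\Bigl(A-\frac{m(s)\cdot z}{\delta^2\mathbb E\zeta_1^2}\Bigr)q_\delta .
$$

All fiber means of $p$ vanish. Its form is proportional to $AL_{q_\delta}$ plus a fixed bounded form. For large $A$, the density is positive and (A3) holds.

## 5 Discussion

Self-consistency constrains the derivatives of a curve as well as its position, because the tangent determines which observations are averaged. This is why an infinite-dimensional target admits a parametric rate. The mechanism survives when projections jump, since the jumps enter (2.2) with a favorable sign.

Three problems remain. Curves that end on the boundary of the support or run to infinity would require weighted norms. For principal surfaces, point evaluation is unbounded on $H^1$, so the criterion must change. Finally, we have no polynomial-time procedure for the global search.

## Appendix A. Proofs

### A.1 Tools

We use three published facts.

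1. If $kq>1$, a ball of $W^{k,q}(\mathbb T;\mathbb R^D)$ has a $\delta$-net in the uniform norm of log-cardinality $O(\delta^{-1/k})$ (Birman and Solomjak, 1967).
2. A function class with a finite $L^2(P)$ bracketing entropy integral is Donsker. The expected supremum of its empirical process is at most a constant times that integral, taken up to the norm of an envelope (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35).
3. The set where the subdifferential of a convex function on $\mathbb R^D$ has dimension at least two is $dS$-null (Alberti et al., 1992).

For a curve $\gamma$, the function

$$
u(x)=\max_t\{x\cdot\gamma(t)-|\gamma(t)|^2/2\}=|x|^2/2+\max_tf_\gamma(x,t)
$$

is convex, and every nearest point of $x$ is a subgradient at $x$. The nearest point is therefore unique almost everywhere.

Suppose $\gamma_k\to\gamma$ uniformly in $\mathcal C_K^+$. Then $\lambda_{\gamma_k}\to\lambda_\gamma$ almost everywhere. Equicontinuity of the unit ball of $H$ and dominated convergence give

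$$
\sup_{\|\varphi\|\le1}\mathbb E\bigl|z_{\gamma_k}\cdot\varphi(\lambda_{\gamma_k})-z_\gamma\cdot\varphi(\lambda_\gamma)\bigr|^2\to0. \tag{A.1}
$$

In particular, $\gamma\mapsto R_q(\gamma)\in H^*$ is continuous for every signed $q$ with $|q|\le Cp$.

**Lemma A.1 (Exceptional sets).** *The points with three or more nearest parameters form a $dS$-null set. For each fixed $s$, so do the points of $V_s$ with a second nearest parameter.*

*Proof.* Three distinct points on a sphere are affinely independent, so fact 3 gives the first claim.

The boundary of the convex set $V_s$ within its hyperplane is null. Suppose an interior point has another nearest parameter $t$. The affine function $f_\gamma(\cdot,s)-f_\gamma(\cdot,t)$ is nonnegative on $V_s$ and vanishes at that point, so it vanishes on the hyperplane. But it is positive at $\gamma(s)$. ∎

### A.2 Proof of Proposition 3.1

We bracket the functions $z_\gamma\cdot\varphi(\lambda_\gamma)$, with $\gamma\in\mathcal C_K^+$ and $\|\varphi\|\le1$. Let $0<\delta\le1$ and $\eta=\delta^3$. Take an $\eta$-net of the curves and a $\delta$-net of the fields, in the uniform norm and inside the respective classes. By fact 1, the number of pairs has logarithm $O(\delta^{-3/2})$.

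Fix a pair $(\gamma,\varphi)$ from the nets, and write $\lambda=\lambda_\gamma$. If $\|\tilde\gamma-\gamma\|_\infty\le\eta$, every nearest parameter of $x$ on $\tilde\gamma$ belongs to

$$
N(x)=\{t:f_\gamma(x,t)\ge\max f_\gamma(x,\cdot)-C_1\eta(1+|x|)\}.
$$

Let $\omega(x)$ be the diameter of $N(x)$, and put $m=|\varphi|^2+|\varphi'|^2$. By Cauchy–Schwarz, all functions assigned to this pair differ from $z_\gamma\cdot\varphi(\lambda)$ by at most

$$
\Phi(x)=C(1+|x|)\Bigl\{\delta+\Bigl(\omega(x)\int_{d(s,\lambda(x))\le\omega(x)}m(s)\,ds\Bigr)^{1/2}\Bigr\}.
$$

This holds for every tie-breaking rule. With $d\mu=(1+|x|)^2p\,dx$, we claim that

$$
\mu\{d(\lambda,s)\le t\}\le Ct,\qquad \mu\{\omega>t\}\le C\eta/t^2 . \tag{A.2}
$$

By (A1) and summation over dyadic shells, it suffices to bound the volumes of these sets in each ball $B(0,r)$, $r\ge1$, by $r^D$ times the right sides.

The derivative $\partial_tf_\gamma(x,\cdot)$ vanishes at $\lambda(x)$ and is $Cr$-Lipschitz. So the first set lies in the slab $|(x-\gamma(s))\cdot\gamma'(s)|\le Crt$, which gives the first bound.

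For the second, put $\eta'=2C_1\eta r$. Each $s\in N(x)$ satisfies $u(y)\ge u(x)+\gamma(s)\cdot(y-x)-\eta'$ for all $y$. If $\omega(x)>t$, two such points $\gamma(s)$ differ by at least $t'=t/(K\sqrt D)$ in some coordinate $i$. With $b=3\eta'/t'$,

$$
u(x+be_i)+u(x-be_i)-2u(x)\ge bt'-2\eta'=\eta' .
$$

The left side is nonnegative everywhere. Since $u$ is convex and $K$-Lipschitz, its integral over any line parallel to $e_i$ is at most $2Kb^2$. The inequality can therefore hold on a length at most $C\eta'/t^2$ of each line. Integrating over lines and summing over $i$ proves (A.2).

Splitting according to whether $\omega\le\delta$ now gives

$$
\mathbb E\Phi^2\le C\delta^2+C\delta\int m(s)\,\mu\{d(\lambda,s)\le\delta\}\,ds+C\int_{\omega>\delta}\omega\,d\mu
\le C(\delta^2+\eta/\delta)\le C\delta^2 .
$$

The bracketing entropy is thus $O(\delta^{-3/2})$, and the envelope $C(1+|x|)$ is square integrable. Fact 2 gives the expectation bound and asymptotic equicontinuity. The latter, with (A.1), gives the second assertion. ∎

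### A.3 Proof of Proposition 3.2

Let $x=\gamma_1(t)+z$, with $z\perp\gamma_1'(t)$ and $|z|\le r_0$. For $s\ne t$,

$$
|x-\gamma_1(s)|^2-|z|^2\ge(K^{-2}-K|z|)\,d(s,t)^2>0 .
$$

Hence $\lambda_1=t$, and $(t,z)$ are injective Lipschitz coordinates on the tube. Their Jacobian is $|\gamma_1'|(1-z\cdot\gamma_1''/|\gamma_1'|^2)\ge1/(2K)$ almost everywhere.

For such $x$, the derivative $\partial_tf_2$ is Lipschitz with a constant $C_2=C_2(K)$. A gradient step from $t$ gives

$$
\Delta(x)\ge f_2(\lambda_2)-f_2(t)\ge\frac{\{\partial_tf_2(t)\}^2}{2C_2}
=\frac{\{z\cdot v'(t)-v(t)\cdot\gamma_2'(t)\}^2}{2C_2}.
$$

Bound the density and the Jacobian below by constants, and integrate over the normal ball. The cross term is odd in $z$ and vanishes. Since $\Delta\ge0$ outside the tube, $\mathbb E\Delta\ge c\int|(v')^\perp|^2$. Now use (2.2). ∎

### A.4 Proof of Proposition 3.3

Write $f_\varepsilon=f_{\gamma+\varepsilon v}=f_0+\varepsilon g^\varepsilon$, where $g^\varepsilon=g_v-\varepsilon|v|^2/2$. Let $\lambda_\varepsilon$ be its maximizer. Then

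$$
\frac{\langle R_p(\gamma+\varepsilon v)-R_p(\gamma),\varphi\rangle}\varepsilon
=\frac{\mathbb E\{g_\varphi(X,\lambda_\varepsilon)-g_\varphi(X,\lambda_0)\}}\varepsilon-\mathbb E\{v(\lambda_\varepsilon)\cdot\varphi(\lambda_\varepsilon)\}. \tag{A.3}
$$

The last term converges to the last term of (3.1), uniformly over $\|\varphi\|\le1$, as in (A.1). For the first term, we compute how much mass enters a short arc.

**The interface between two arcs.** For $h\in C^1(\mathbb T)$ and $t'<t<t'+1$, put

$$
\mathsf Dh(t,t')=\frac{h(t)-h(t')}{|\gamma(t)-\gamma(t')|},\qquad \nu=\mathsf D\gamma .
$$

These functions extend uniformly continuously to the closed strip. The boundary values of $\mathsf Dh$ are $h'/|\gamma'|$ at $t=t'$ and $-h'/|\gamma'|$ at $t=t'+1$. Also $|\mathsf Dg^\varepsilon(x;t,t')|\le C(1+|x|)$.

Choose $\ell_0\le1/10$ so that the unit vector $\nu$ oscillates by at most $1/2$ on every rectangle in the strip with sides at most $\ell_0$. Call a closed arc *short* if its length lies in $(0,\ell_0]$. Two short arcs $I,I'$ with disjoint interiors lift to such a rectangle. Let $\xi$ be one of the values of $\nu$ there, and define

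$$
\chi^\varepsilon(x)=\mathbf 1\{\max_If_\varepsilon(x,\cdot)>\max_{I'}f_\varepsilon(x,\cdot)\},\qquad
\Sigma=\{x:\max_If_0(x,\cdot)=\max_{I'}f_0(x,\cdot)\}.
$$

Take $x_*\in\Sigma$, with maximizers $t_*\in I$ and $t'_*\in I'$. For any $x$ and $\varepsilon\ge0$,

$$
\begin{aligned}
(x-x_*)\cdot\nu(t,t_*')+\varepsilon\,\mathsf Dg^\varepsilon(x;t,t'_*)&\ge0&&\text{if }t\in I\text{ maximizes }f_\varepsilon(x,\cdot)\text{ on }I\cup I',\\
(x-x_*)\cdot\nu(t_*,t')+\varepsilon\,\mathsf Dg^\varepsilon(x;t_*,t')&\le0&&\text{if }t'\in I'\text{ does so}.
\end{aligned} \tag{A.4}
$$

For the first line, subtract $f_0(x_*,t)-f_0(x_*,t'_*)\le0$ from $f_\varepsilon(x,t)-f_\varepsilon(x,t'_*)\ge0$ and divide by the chord length. If $t=t'_*$ in $\mathbb T$, this point is interior to $I\cup I'$. Both derivatives in $t$ then vanish, and equality holds. The second line is symmetric.

With $\varepsilon=0$ and $x\in\Sigma$, both lines apply and give $|(x-x_*)\cdot\xi|\le|x-x_*|/2$. Moreover,

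$$
f_0(x,t)-f_0(x,t')=\bigl(x-\tfrac12\gamma(t)-\tfrac12\gamma(t')\bigr)\cdot(\gamma(t)-\gamma(t')).
$$

On a line parallel to $\xi$, this is nonnegative for all $(t,t')\in I\times I'$ far out in one direction, and nonpositive far out in the other. Every such line therefore meets $\Sigma$. So $\Sigma$ is a $1$-Lipschitz graph over $\xi^\perp$, and (A1) gives

$$
\int_\Sigma(1+|x|)^2p\,dS\le C. \tag{A.5}
$$

At $x=x_*+y\xi$, (A.4) also shows that $\chi^0=\mathbf 1\{y>0\}$ and that, for small $\varepsilon$,

$$
\chi^\varepsilon(x)\neq\chi^0(x)\ \Longrightarrow\ |y|\le C\varepsilon(1+|x_*|). \tag{A.6}
$$

**The mass entering an arc.** Let $I=[r,s]$ be short. Divide its complement into $m=\lceil1/\ell_0\rceil$ equal arcs $I_j$, and let $\chi_j^\varepsilon,\Sigma_j,\xi_j$ refer to the pair $(I,I_j)$. For continuous $\varrho$ with $|\varrho(x)|\le1+|x|$, put

$$
F_\varepsilon(s)=\varepsilon^{-1}\int\varrho\,p\,\bigl(\mathbf 1\{\lambda_\varepsilon\in I\}-\mathbf 1\{\lambda_0\in I\}\bigr)dx .
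$$

Almost everywhere, $\mathbf 1\{\lambda_\varepsilon\in I\}=\prod_j\chi^\varepsilon_j$. The difference of indicators thus equals

$$
\sum_j(\chi_j^\varepsilon-\chi_j^0)\,\Pi_j^\varepsilon,\qquad \Pi_j^\varepsilon=\prod_{k<j}\chi_k^\varepsilon\prod_{k>j}\chi_k^0 .
$$

Integrate the $j$th term first along the lines $x=x_*+\varepsilon y\xi_j$, where $x_*\in\Sigma_j$ lies over $x_\perp\in\xi_j^\perp$. By (A.6) and (A1), the integral in $y$ is bounded by $C(1+|x_\perp|)^{-D-1}$. Hence $|F_\varepsilon(s)|\le C$ uniformly in $r,s$ and small $\varepsilon$, and we may pass to the limit on each line.

For almost every line, $x_*$ avoids the null sets of Lemma A.1, applied to all endpoints of the partition. There are two cases.

If $I$ contains no nearest parameter of $x_*$, some third arc is strictly closer. Then $\Pi_j^\varepsilon=0$ near $x_*$ for small $\varepsilon$, and the limit is zero.

Otherwise, either the common endpoint of $I$ and $I_j$ is the only nearest parameter, or there are exactly two, interior to $I$ and $I_j$ respectively. Then $\Pi_j^\varepsilon=1$ near $x_*$ for small $\varepsilon$, and the maximizers in (A.4) tend to $t_*$ and $t_*'$. Put $\nu_*=\nu(t_*,t_*')$ and $a_*=\mathsf Dg_v(x_*;t_*,t'_*)$. For all but one $y$, (A.4) gives

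$$
\chi_j^\varepsilon(x_*+\varepsilon y\xi_j)\to\mathbf 1\{y\,\xi_j\cdot\nu_*+a_*>0\}.
$$

The integral in $y$ therefore tends to $\varrho(x_*)p(x_*)a_*/(\xi_j\cdot\nu_*)$.

In the second case, (A.4) with $\varepsilon=0$ also gives $(x-x_*)\cdot\nu_*=o(|x-x_*|)$ for $x\in\Sigma_j$. So $\nu_*$ is normal to the graph, and $dx_\perp=(\xi_j\cdot\nu_*)\,dS$. Summing over $j$, we find that $F_\varepsilon(s)$ tends to

$$
F_0(s)=\int_{V_r}\frac{\partial_tg_v(x,r)}{|\gamma'(r)|}\varrho p\,dS-\int_{V_s}\frac{\partial_tg_v(x,s)}{|\gamma'(s)|}\varrho p\,dS+\int_{\mathcal M}\frac{[\mathbf 1_I][g_v]}{|[\gamma]|}\varrho p\,dS .
$$

**Test fields.** Let $\psi$ be a scalar $H^1$ function supported in $[r,r+\ell_0]$. Then $\psi(t)=-\int_r^{r+\ell_0}\psi'(s)\mathbf 1_{[r,s]}(t)\,ds$, so

$$
\varepsilon^{-1}\int\varrho\,p\,\{\psi(\lambda_\varepsilon)-\psi(\lambda_0)\}\,dx=-\int\psi'F_\varepsilon\,ds .
$$

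Bounded convergence gives $F_\varepsilon\to F_0$ in $L^2$. The right side thus converges uniformly over $\|\psi'\|_{L^2}\le1$. The term over $V_r$ drops out because $\int\psi'=0$. By Fubini's theorem, justified by (A.5), the limit is

$$
\int\frac{\psi'(s)}{|\gamma'(s)|}\int_{V_s}\partial_sg_v\,\varrho p\,dS\,ds+\int_{\mathcal M}\frac{[\psi][g_v]}{|[\gamma]|}\varrho p\,dS .
$$

A fixed smooth partition of unity writes $g_\varphi=\sum_ix_i\varphi_i(t)-\gamma(t)\cdot\varphi(t)$ as a finite sum of such products $\varrho(x)\psi(t)$, with $\|\psi'\|_{L^2}\le C\|\varphi\|$. With (A.3), this proves the convergence in $H^*$.

**Boundedness and tangential fields.** For $v\in H$, we have $|\partial_tg_v|^2\le C(1+|x|)^2(|v|^2+|v'|^2)$. The first term of $L(v,v)$ is therefore at most $C\|v\|^2$, by (A1).

For $x\in\mathcal M$, let $J_x$ be a shortest open arc between $t_\pm$. Cauchy–Schwarz gives $[g_v]^2/|[\gamma]|\le K\int_{J_x}|\partial_tg_v|^2$. Fix $s$, and partition $\mathbb T$ into $m$ equal arcs with an endpoint at $s$. If $s\in J_x$, then $t_\pm$ lie in different arcs, so $x$ lies on one of at most $m^2$ interfaces. By (A.5) and Fubini's theorem, the second term is also at most $C\|v\|^2$. The third is at most $\|v\|_\infty^2$ in absolute value. Each term is symmetric and semidefinite, so $L$ is bounded and symmetric.

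Finally, $R_p(\gamma+\varepsilon v)$ annihilates $a(\gamma'+\varepsilon v')$ for every scalar $a\in H^1$. If $R_p(\gamma)=0$, division by $\varepsilon$ gives $L(v,a\gamma')=0$ for smooth $v$, and then for all $v\in H$ by density. ∎

### A.5 Local inversion

Fix $\gamma_0\in\mathcal C_K$ with $p>0$ on its image. Choose a smooth unit field $\tau$ with $\tau\cdot\gamma_0'\ge|\gamma_0'|/2$, and put

$$
H_0=\{v\in H:v\cdot\tau=0\},\qquad
\mathcal U(B,\eta)=\{\gamma_0+v:v\in H_0,\ \operatorname{Lip}(v')\le B,\ \|v\|_{C^1}\le\eta\}.
$$

Smooth fields are dense in $H_0$. For small $\eta$, the set $\mathcal U(B,\eta)$ lies in some $\mathcal C_{K'}^+$, and its curves satisfy $\tau\cdot\gamma'\ge|\gamma'|/3$.

**Lemma A.2 (Charts).** *There is $B$ with the following property. For every $\eta>0$, each $\gamma\in\mathcal C_K$ close enough to $\gamma_0$ in $d_H$ has a $C^{1,1}$ reparametrization $\gamma\circ\sigma\in\mathcal U(B,\eta)$, with $1/2\le|\sigma'|\le2$. For small $\eta$ and $\gamma=\gamma_0+v\in\mathcal U(B,\eta)$, with nearest-point projection $\pi_\gamma$,*

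$$
\|\pi_\gamma\circ\gamma_0-\gamma_0-v^\perp\|_\infty\le C\|v\|_\infty\|v\|_{C^1},
\qquad d_H(\gamma,\gamma_0)\asymp\|v\|_\infty . \tag{A.7}
$$

*Proof.* It suffices to construct $\sigma$ along a subsequence of any sequence $\gamma_k\in\mathcal C_K$ with $d_H(\gamma_k,\gamma_0)\to0$. A subsequence converges in $C^1$ to a constant-speed embedding with the same image as $\gamma_0$. After an isometry of $\mathbb T$, the limit is $\gamma_0$.

The function $s\mapsto(\gamma_k(s)-\gamma_0(t))\cdot\tau(t)$ has derivative at least $1/(4K)$ in a fixed neighborhood of $t$. It thus has a zero $\sigma_k(t)=t+o(1)$, unique in that neighborhood, and

$$
\sigma_k'=\frac{\gamma_0'\cdot\tau-(\gamma_k\circ\sigma_k-\gamma_0)\cdot\tau'}{(\gamma_k'\circ\sigma_k)\cdot\tau}.
$$

This tends to one uniformly, and its Lipschitz constant is bounded in terms of $K$ and $\tau$. The first claim follows.

For (A.7), let $s$ be a nearest parameter of $\gamma_0(t)$ on $\gamma$, and put $y=\gamma(s)-\gamma_0(t)$. Then $|y|\le\|v\|_\infty$ and $d(s,t)\le C\|v\|_\infty$, so

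$$
y=v(t)+(s-t)\gamma_0'(t)+O(\|v\|_\infty\|v\|_{C^1}).
$$

This identifies the normal part of $y$. Its tangential part is of the order of the remainder, because $y\perp\gamma'(s)$ and $\gamma'(s)=\gamma_0'(t)+O(\|v\|_{C^1})$. The comparison with $d_H$ follows because $|v|\le C|v^\perp|$ on $H_0$. ∎

Fix this $B$ and a small $\eta_0$. For $\gamma\in\mathcal U(2B,2\eta_0)$, every $\varphi\in H$ splits boundedly as $\varphi_0+a\gamma'$, with $\varphi_0\in H_0$ and $a=(\varphi\cdot\tau)/(\gamma'\cdot\tau)$. Residuals annihilate tangential fields, so their norms in $H^*$ and $H_0^*$ are comparable. Reparametrizing as in Lemma A.2, and carrying the tie-breaking rule along, also changes these norms by bounded factors only.

On $H_0$ we have $v'\cdot\tau=-v\cdot\tau'$, and hence $|v'|\le C(|(v')^\perp|+|v|)$. Proposition 3.2 becomes

$$
\langle R_p(\gamma_2)-R_p(\gamma_1),v\rangle\ge c\|v\|^2-C\|v\|_\infty^2,
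\qquad v=\gamma_2-\gamma_1,\quad\gamma_j\in\mathcal U(2B,2\eta_0). \tag{A.8}
$$

By Proposition 3.3 and density, $L(v,v)$ obeys the same lower bound on $H_0$ at every curve of $\mathcal U(B,\eta_0)$. Since $\|v\|_\infty^2\le\delta\|v\|^2+C_\delta\int|v|^2$, the operator $L:H_0\to H_0^*$ is a compact perturbation of a coercive operator. It is therefore Fredholm of index zero. At a principal curve, (A3) is equivalent to its invertibility.

**Lemma A.3 (Linearization).** *Let $\gamma,\gamma_k\in\mathcal U(B,\eta_0)$, with $\gamma$ principal, and let $\varepsilon_k\to0$ be positive. Suppose that $w_k=(\gamma_k-\gamma)/\varepsilon_k$ is bounded in $H$ and that $R_p(\gamma_k)/\varepsilon_k\to r$ in the norm of $H_0^*$. Then a subsequence of $w_k$ converges in norm to some $w\in H_0$ with $Lw=r$, where $L$ is taken at $\gamma$.*

*Proof.* Along a subsequence, $w_k\to w$ weakly in $H$ and uniformly. For smooth $\varphi\in H_0$, apply (A.8) to $\gamma_k$ and $\gamma+\varepsilon_k\varphi$, and divide by $\varepsilon_k^2$. Both rescaled residuals converge in norm, the second by Proposition 3.3. Hence

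$$
c\limsup_k\|w_k-\varphi\|^2\le C\|w-\varphi\|_\infty^2+\langle r-L\varphi,w-\varphi\rangle .
$$

Both sides are continuous in $\varphi$, so this holds throughout $H_0$. Taking $\varphi=w$ gives convergence in norm. Taking $\varphi=w-t\psi$ gives $0\le t\langle r-Lw,\psi\rangle+O(t^2)$ for $t$ of either sign, so $Lw=r$. ∎

**Lemma A.4 (Stability).** *If $\gamma_0$ is principal and satisfies (A3), there are $C$ and $0<\eta_1\le\eta_0$ such that $\|\gamma-\gamma_0\|\le C\|R_p(\gamma)\|_*$ on $\mathcal U(B,\eta_1)$.*

*Proof.* Otherwise there are $\gamma_k\to\gamma_0$ in $C^1$ with $R_p(\gamma_k)/\varepsilon_k\to0$, where $\varepsilon_k=\|\gamma_k-\gamma_0\|$. Lemma A.3 produces a unit vector $w\in H_0$ with $Lw=0$, contradicting (A3). ∎

### A.6 Proof of Theorem 3.4

**(a)** Coverage follows from Proposition 3.1 and Markov's inequality.

With probability tending to one, $\widehat{\mathcal C}_n(\log n)$ contains $\mathcal P_K(p)$, and all its curves satisfy $\|R_p(\gamma)\|_*\le2n^{-1/2}\log n$. By continuity and compactness, $\|R_p\|_*$ is bounded away from zero on the curves of $\mathcal C_K$ at distance at least $\delta>0$ from $\mathcal P_K(p)$. So $\widehat{\mathcal C}_n(\log n)$ converges to $\mathcal P_K(p)$. The output is an $n^{-1/4}$-net of this set and has the same limit.

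**(b)** Choose $r$ so that Lemma A.2 places all curves within $2r$ of $\gamma_0$ in $\mathcal U(B,\eta_1)$. On the event used in (a), Lemma A.4 shows that those which pass the screening lie within $Cn^{-1/2}\log n$ of $\gamma_0$. They form a nonempty cluster of diameter $o(n^{-1/4})$, at distance at least $r$ from the other screened curves.

Exactly one curve $\widehat\gamma_n$ is recorded from this cluster, and its criterion is within $1/n$ of the infimum over the cluster. In particular,

$$
\|R_n(\widehat\gamma_n)\|_*\le\|R_n(\gamma_0)\|_*+1/n=O_P(n^{-1/2}).
$$

Reparametrize it as $\gamma_0+\widehat v_n\in\mathcal U(B,\eta_1)$. Proposition 3.1 and Lemma A.4 give $\|\widehat v_n\|=O_P(n^{-1/2})$.

**(c)** Put $G_n=G_n(\gamma_0)$. The central limit theorem in Hilbert space gives $G_n\rightsquigarrow G$, so the sequence is tight.

We first show that $\sqrt n\|R_n(\widehat\gamma_n)\|_*=o_P(1)$. Given $\delta>0$, choose a compact $\mathcal K\subset H_0^*$ that contains $-G_n$ with probability at least $1-\delta$ for all $n$. Since $L$ is onto, there are finitely many smooth $\varphi_j\in H_0$ such that the $L\varphi_j$ form a $\delta$-net of $\mathcal K$. Propositions 3.1 and 3.3 give

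$$
\sqrt n\,R_n(\gamma_0+n^{-1/2}\varphi_j)=L\varphi_j+G_n+o_P(1).
$$

The speed of each of these curves differs from a constant by $O(n^{-1/2})$ in Lipschitz norm. Their constant-speed versions therefore lie in $\mathcal C_{K_0+O(n^{-1/2})}\subset\mathcal C_K$. With probability at least $1-\delta-o(1)$, one of them has criterion at most $C\delta n^{-1/2}$ and belongs to the cluster. This proves the claim.

Proposition 3.1 now gives $\sqrt n\,R_p(\gamma_0+\widehat v_n)=-G_n+o_P(1)$. By Lemmas A.3 and A.4, every deterministic sequence in $\mathcal U(B,\eta_1)$ with $R_p(\gamma_k)/\varepsilon_k\to r'$ satisfies $(\gamma_k-\gamma_0)/\varepsilon_k\to L^{-1}r'$. By sequential compactness, this implication is uniform over $r'$ in compact sets. Tightness then yields

$$
\sqrt n\,\widehat v_n=-L^{-1}G_n+o_P(1)\quad\text{in }H .
$$

Since $\operatorname{Lip}(\widehat v_n')\le B$, interpolation gives $\|\widehat v_n\|_{C^1}=o_P(1)$. By (A.7), the rescaled displacement converges to $W=(-L^{-1}G)^\perp$. Both $L$ and $G$ annihilate tangential fields, so $L(W,\cdot)=-G$ on all of $H$. Uniqueness follows from (A3). ∎

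### A.7 Proof of Theorem 3.5

Normalization affects neither self-consistency nor (A3). We may therefore take $p_\theta=p+\sum_i\theta_iq_i$, with $q_i=2^{-i}p\psi_i$, and write $R_\theta$ for its residual. Since $p/2\le p_\theta\le3p/2$, the constants in (A.8) do not depend on $\theta$.

By Lemma A.2 and compactness of $\mathcal C_K$, for each integer $K$, it suffices to prove a local statement. For each $\gamma_0\in\mathcal C_K$ we find $\eta>0$ such that, almost surely, $\mathcal U(B,\eta)$ contains no degenerate principal curve of $p_\theta$.

**Reduction to finitely many parameters.** For $m\ge1$, put

$$
b_\gamma(v)=\bigl(\langle R_{q_i}(\gamma),v\rangle\bigr)_{i\le m},\qquad b=b_{\gamma_0}.
$$

If $v\in H_0$ is annihilated by every $R_{q_i}(\gamma_0)$, then $z_{\gamma_0}\cdot v(\lambda_{\gamma_0})=0$ almost everywhere. So $v$ is tangential, and hence zero. It follows that, for some $m$ and $M$, the constants of (A.8) satisfy

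$$
C\|v\|_\infty^2\le\tfrac c2\|v\|^2+M|b(v)|^2,\qquad v\in H_0 .
$$

Indeed, counterexamples with $M=m\to\infty$ and $\|v\|_\infty=1$ would be bounded in $H$. A subsequence would converge weakly and uniformly to a nonzero field annihilated by every $R_{q_i}(\gamma_0)$. With $c_1=c/2$, (A.8) gives

$$
\langle R_\theta(\gamma_2)-R_\theta(\gamma_1),v\rangle\ge c_1\|v\|^2-M|b(v)|^2, \tag{A.9}
$$

and the same bound holds for $L(v,v)$.

Choose $\delta>0$ with $\delta M\|b\|\le c_1/2$ and $M\delta^2<c_1$. By (A.1), there is $\eta\le\eta_0$ such that $\|b_\gamma-b\|\le\delta$ on $\mathcal U=\mathcal U(B,\eta)$, in operator norm.

**The solutions form a Lipschitz image of a subset of $\mathbb R^m$.** Freeze $\theta_i$ for $i>m$, and let $\theta$ now denote the first $m$ coordinates. Consider the compact set

$$
\mathcal Z=\{(\gamma,\theta)\in\mathcal U\times[-\alpha,\alpha]^m:R_\theta(\gamma)=0\},
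$$

with the coordinate $\zeta=\theta-Mb(\gamma-\gamma_0)$. For two of its elements, let $v$, $\bar\theta$ and $\bar\zeta$ be the differences of $\gamma$, $\theta$ and $\zeta$. Then $\bar\theta=\bar\zeta+Mb(v)$. Linearity in $\theta$ and (A.9) give

$$
\begin{aligned}
0&=\langle R_{\theta^{(1)}}(\gamma_2)-R_{\theta^{(1)}}(\gamma_1),v\rangle+\bar\theta\cdot b_{\gamma_2}(v)\\
&\ge c_1\|v\|^2+\bar\zeta\cdot b(v)-\delta\bigl(|\bar\zeta|+M|b(v)|\bigr)\|v\| .
\end{aligned}
$$

Hence $\|v\|+|\bar\theta|\le C|\bar\zeta|$. So $(\gamma,\theta)$ is a Lipschitz function of $\zeta$ on the compact set $E=\zeta(\mathcal Z)\subset\mathbb R^m$.

**Regular values are nondegenerate.** Extend $\zeta\mapsto\theta(\zeta)$ to a Lipschitz map of $\mathbb R^m$. Call $\zeta\in E$ *regular* if it is a density point of $E$ at which this map has an invertible derivative. By the theorems of Lebesgue and Rademacher and the area formula, the image of the other points of $E$ is Lebesgue-null.

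Let $(\gamma,\theta)$ correspond to a regular $\zeta$, and fix $i\le m$. Since $\zeta$ is a density point, there are $\zeta_k\in E$ and $\varepsilon_k\downarrow0$ with $(\zeta_k-\zeta)/\varepsilon_k\to D\theta(\zeta)^{-1}e_i$. The corresponding solutions satisfy $\|\gamma_k-\gamma\|\le C\varepsilon_k$ and $(\theta^{(k)}-\theta)/\varepsilon_k\to e_i$. Therefore

$$
\varepsilon_k^{-1}R_\theta(\gamma_k)=-\sum_{j\le m}\varepsilon_k^{-1}(\theta^{(k)}_j-\theta_j)\,R_{q_j}(\gamma_k)\to-R_{q_i}(\gamma).
$$

By Lemma A.3, $R_{q_i}(\gamma)$ lies in the range of $L$, taken at $\gamma$ for $p_\theta$.

If $w\in H_0$ and $Lw=0$, symmetry gives $b_\gamma(w)=0$, so $|b(w)|\le\delta\|w\|$. Then $0=L(w,w)\ge(c_1-M\delta^2)\|w\|^2$, and $w=0$. Thus, for almost every value of the first $m$ coordinates, all principal curves in $\mathcal U$ are nondegenerate.

**Conclusion.** For fixed smooth $v$ and $\varphi$, Proposition 3.3 expresses $L(v,\varphi)$ as a pointwise limit of continuous functions of $\gamma$ and the full sequence $\theta$. By the Fredholm property, degeneracy means that $\inf_v\sup_\varphi|L(v,\varphi)|=0$ over a countable dense set of smooth unit fields in $H_0$. The degenerate principal pairs therefore form a Borel set. Its projection onto $[-\alpha,\alpha]^{\mathbb N}$ is analytic, hence measurable, and Fubini's theorem shows that it is null.

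Lemmas A.2 and A.4 make each nondegenerate principal curve isolated in $d_H$. Since $\mathcal P_K(p_\theta)$ is compact, it is finite up to parametrization. The rate follows from Theorem 3.4(a,b). ∎

### A.8 Proof of Theorem 3.6

Choose a nonzero $\varphi\in H_0$, taking $L\varphi=0$ if (A3) fails. By (A2), the centered variable $z_{\gamma_0}(X)\cdot\varphi(\lambda_{\gamma_0}(X))$ is not almost surely zero. Hence there is a bounded, continuous, centered $h$ with $\langle R_{ph}(\gamma_0),\varphi\rangle\ne0$.

Suppose that, along a subsequence, $\gamma_n\in\mathcal P_K(p_n)$ and $\sqrt n\,d_H(\gamma_n,\gamma_0)\to a<\infty$. By Lemma A.2, we may write $\gamma_n=\gamma_0+v_n$ with $v_n\in H_0$ and $\limsup\sqrt n\|v_n\|_\infty\le Ca$. Moreover,

$$
\sqrt n\,R_p(\gamma_n)=-R_{ph}(\gamma_n)\to-R_{ph}(\gamma_0).
$$

Inequality (A.8) then shows that $\sqrt n\,v_n$ is bounded in $H$. Lemma A.3 gives a limit $w$ with $\|w\|_\infty\le Ca$ and

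$$
L(w,\varphi)=-\langle R_{ph}(\gamma_0),\varphi\rangle\ne0 .
$$

This excludes $a=0$. If $L\varphi=0$, it contradicts the symmetry of $L$ and so excludes every finite $a$. Both assertions about (3.2) follow.

The likelihood ratio of the $p_n$-sample to the $p$-sample has second moment $(1+\mathbb Eh^2/n)^n\le\exp(\mathbb Eh^2)$. The former laws are therefore contiguous to the latter. An estimator with error $o_P(n^{-1/2})$, or $O_P(n^{-1/2})$, under $p$ contains a curve that close to $\gamma_0$, and by contiguity it also does so under $p_n$. By the triangle inequality, the same error bound under $p_n$ would make (3.2) zero, or finite, respectively. ∎
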